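# Perfect Learning of Threshold Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is *perfect* if it may reject but never errs. The optimal perfect strategy accepts exactly the points on which all consistent hypotheses agree. Evaluating it is NP-hard already for networks with two threshold units. We show that over Gaussian mixtures it can nevertheless be computed exactly, in polynomial time, for networks of any depth with a fixed number of first-layer threshold units, provided that no unit of the target is redundant. Our learner makes no error on any realizable sample, whether or not the distributional assumption holds. After polynomially many examples, its rejection rate in dimension $d$ is $O(d^{3/2}\log m/m)$, where $m$ is the sample size. For Gaussian data the condition on the target is necessary.

**Keywords:** selective classification, perfect learning, version space, neural networks, moment matching

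## 1. Introduction

This paper concerns the computational cost of predicting with certainty. A classifier with a reject option (Chow, 1970) can lower its error by declining to classify some points. El-Yaniv and Wiener (2010) studied the extreme case of *perfect learning*, in which no error is tolerated. They showed that the largest possible coverage is attained by the *consistent selective strategy (CSS)*, which answers only when the training sample determines the label. For linear classifiers they implemented CSS by linear programming and proved a coverage guarantee over Gaussian mixtures. They then asked whether efficient implementations and useful bounds exist for other natural classes.

Already for two hyperplanes there is a serious obstacle. To accept a point, a perfect learner must rule out *every* consistent hypothesis that gives it the opposite label, and deciding whether a consistent hypothesis exists is NP-complete. Estimating the target accurately does not remove this obstacle. The guarantee of an estimator holds with high probability under an assumed distribution, whereas a perfect learner must be right on the sample it was actually given.

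We answer the question for neural networks with $k$ threshold units in the first layer, for every fixed $k$. The main step is a certificate, checked by linear programming, that every consistent network has a unit close to a given hyperplane. Once $k$ different hyperplanes have been certified, a consistent network has no unit left over. The whole version space can then be written down and CSS evaluated exactly.

## 2. Perfect Learning: Preliminary Definitions

We identify an affine function $\ell(x)=a\cdot x+b$ on $\mathbb R^d$ with the vector $(a,b)$, and put $\|\ell\|=(|a|^2+b^2)^{1/2}$. This is also its $L_2$ norm under the standard Gaussian. We write $\varphi$ for the standard Gaussian density and $\Pi_V$ for orthogonal projection onto a subspace $V$. We set $\operatorname{sgn}0=+1$.

**Definition 1 (threshold network)** *A network with $k$ units consists of affine functions $\ell_1,\dots,\ell_k$ and an arbitrary table $h:\{\pm1\}^k\to\{\pm1\}$. The* pattern *of $x$ is $(\operatorname{sgn}\ell_1(x),\dots,\operatorname{sgn}\ell_k(x))$, and the network labels $x$ by the value of $h$ at this pattern. The class of these classifiers is $\mathcal F_k$.*

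The table stands for all later layers, whatever their size and depth. Thus $\mathcal F_k$ includes intersections of $k$ half-spaces and decision trees with $k$ linear tests.

The sample $S_m$ consists of $m$ points labeled by an unknown target $f^*\in\mathcal F_k$, with units $\ell_i^*$ and table $h^*$. A *selective classifier* $(f,g)$ predicts $f(x)$ if $g(x)=1$ and rejects $x$ if $g(x)=0$. Its *coverage* under a distribution $P$ is $\Phi(f,g)=\mathbf E_P[g(X)]$.

**Definition 2 (perfect learner)** *A learner is* perfect *for $\mathcal F_k$ if, for every target, every sample labeled by it, and every outcome of the learner's random choices, $g(x)=1$ implies $f(x)=f^*(x)$.*

**Definition 3 (CSS)** *CSS accepts $x$ if all members of $\mathcal F_k$ consistent with $S_m$ give $x$ the same label, and then predicts that label.*

No perfect learner can accept a point rejected by CSS, since either of two disagreeing hypotheses might be the target.

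**Definition 4 (regular mixture)** *A mixture $P=\sum_{j=1}^J\alpha_jG_j$ with $G_j=\mathcal N(\mu_j,\Sigma_j)$ is $\kappa$*-regular *if $\alpha_j\ge1/\kappa$, $|\mu_j|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_j\preceq\kappa I$ for all $j$, and distinct components are at total variation distance at least $1/\kappa$.*

**Definition 5 (visibility)** *Let $\gamma_i(G)$ be the smallest error, with respect to $f^*$ and a distribution $G$, of a network with units $(\ell_l^*)_{l\ne i}$ and an arbitrary table. The* visibility *of the target under the mixture $P$ is $\gamma=\min_i\max_j\gamma_i(G_j)$.*

Visibility is the cost of deleting one unit and refitting the later layers. Every finite mixture of nonsingular Gaussians is regular for some $\kappa$. Every target that is not equal almost everywhere to a member of $\mathcal F_{k-1}$ has $\gamma>0$.

Running times refer to exact real arithmetic, including elementary functions and Gaussian sampling. A linear feasibility problem of polynomial size counts as polynomial time.

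We use the following standard facts about a standard Gaussian vector $Z\in\mathbb R^n$.

- **(G1)** A polynomial $q$ of degree at most $t$ satisfies $\|q\|_2\le e^t\|q\|_1$. If $\mathbf Eq(Z)>0$, then $\Pr(q(Z)>0)\ge e^{-2t}/4$ (O'Donnell, 2014, Sections 9.5 and 11.1).
- **(G2)** For affine $\ell\neq0$, $\Pr(|\ell(Z)|\le s)\le3s/\|\ell\|$. If $\ell$ has a unit gradient, this probability is at most $s$.
- **(G3)** $\Pr(|Z|^2>T)\le2^{n/2}e^{-T/4}$.
- **(G4)** If $n\le k$, a ball with center $c$ and radius $s\le1$ has probability at least $(s/4k)^ke^{-|c|^2}$.

We also use the *net theorem* (Blumer et al., 1989). For a family of sets of VC-dimension at most $D$, with probability at least $1-\delta$, every member that contains none of $m\ge2$ i.i.d. points has probability $O((D\ln m+\ln(1/\delta))/m)$.

## 3. Contributions

Our main result, Theorem 21, concerns an algorithm that we call *certified CSS*. It is given the sample, the number $k$ of units and the number $J$ of components. It runs in polynomial time and is perfect for $\mathcal F_k$, with no assumption on the source of the sample. Suppose in addition that the sample is drawn from an unknown $\kappa$-regular mixture and that

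$$m\ \ge\ \left(\frac{2^{Ck^3}d\kappa}{\gamma\delta}\right)^{Ck^4},\tag{1}$$

where $C$ depends only on $J$. Then, with probability at least $1-\delta$, the output coincides with CSS at *every* point of $\mathbb R^d$, the algorithm verifies that it does, and

$$\Phi(f,g)\ \ge\ 1-C\left(k^2d^{3/2}+2^k\right)\frac{\ln m}{m}.\tag{2}$$

In this event no perfect learner, however much time it takes, can accept one more point from the same sample. To our knowledge, no polynomial-time perfect learner with such a coverage guarantee in high dimension was known for any $k\ge2$, even for constant coverage.

The visibility condition cannot be dropped. Theorem 6 shows that for standard Gaussian data every perfect learner has expected coverage at most $m(\gamma+2^{-d/2})$. For fixed $k$, polynomially many examples therefore suffice if and only if $1/\gamma$ is polynomially bounded, and whenever they suffice, so does polynomial time (Corollary 22). Corollary 23 applies the result to two-layer ReLU networks.

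The proof has three parts. In Section 5 we show that any $k$ hyperplanes leave a cell that meets every distribution sharing its first $24k^3$ moments with a Gaussian. Suppose that the positive and the negative examples in a thin slab can each be weighted to match the same Gaussian along the slab. Then only a hyperplane running along the slab can separate them. The number of moments does not depend on the width of the slab, which allows precise certificates of polynomial size. In Section 6 we find such a certificate for every unit. In Sections 7 and 8 we turn the certificates into an exact description of the version space, consisting of $k$ polyhedra and a partial table.

## 4. Limits of Perfect Learning with Threshold Networks

Deciding whether a labeled sample is consistent with $\mathcal F_2$ is NP-complete (Megiddo, 1988; see also Blum and Rivest, 1992). An implementation of CSS would decide this by inserting the examples one at a time, because a consistent sample remains consistent unless CSS accepts the new point with the opposite label. So one cannot expect to compute CSS efficiently on every sample. The following limitations hold regardless of running time.

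**Theorem 6 (non-achievable coverage)** *Let $P$ be the standard Gaussian on $\mathbb R^d$, and let the target have visibility $\gamma\ge0$. Every perfect learner for $\mathcal F_k$ satisfies*

$$\mathbf E\,\Phi(f,g)\le m\left(\gamma+2^{-d/2}\right).$$

*If $d\ge k$, it also satisfies $\mathbf E\,\Phi(f,g)\le(m+1)^22^{-k}$.*

**Proof** Some network $f'$ with $k-1$ units has error $\gamma$. It is consistent with $S_m$ with probability at least $1-m\gamma$. Let $X$ be a test point and put $\ell(x)=X\cdot x-|X|^2$. For each training point $X_j$,

$$\Pr(\ell(X_j)\ge0)\le\mathbf Ee^{-|X|^2/2}=2^{-d/2}.$$

Suppose that $f'$ is consistent and $\ell$ is negative on the sample. Using $\ell$ as the $k$th unit, we can follow $f'$ where $\ell<0$ and assign either label to $X$. Hence $X$ must be rejected.

For the second bound, take the first $k$ coordinates as units. With probability at least $1-(m+1)^22^{-k}$, the test point and the training points all have different patterns. In that case every labeling of them is realizable. ■

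## 5. Certifying a Hidden Unit

The results of this section are deterministic. For the rest of the paper we fix

$$t=24k^3.$$

**Lemma 7 (cell polynomial)** *For any affine functions $\ell_1,\dots,\ell_k$ on $\mathbb R^n$ there are signs $\sigma_1,\dots,\sigma_k$ and a polynomial $q$ of degree at most $t$ with the following properties.*

1. *Under the standard Gaussian, $0<\|q\|_2\le3e^t\,\mathbf Eq$.*
2. *If $q(x)>0$, then $\sigma_i\ell_i(x)\ge\|\ell_i\|/t$ for all $i$.*

**Proof** A constant function satisfies the second requirement with its own sign. Discard these functions, and take $q=1$ if no others remain. Scale the others so that $\ell_i(x)=a_i\cdot x+b_i$ with $|a_i|=1$.

We first find a point far from all the hyperplanes, by the argument of Bang (1951). Put $\Lambda=\sqrt{2k}+2$. Choose the signs to maximize $|c|^2/2+\Lambda\sum_i\sigma_ib_i$, where $c=\Lambda\sum_i\sigma_ia_i$. Reversing $\sigma_i$ changes the objective by $2\Lambda(\Lambda-\sigma_i\ell_i(c))$, so $\sigma_i\ell_i(c)\ge\Lambda$.

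Write $c=|c|u$ with $|u|=1$. Let $j\ge0$ be the least integer for which $\tau=\sqrt{2j+1}$ is at least $|c|$. Then $\tau\le|c|+1\le\Lambda k+1$ and $\sigma_i\ell_i(\tau u)\ge\Lambda-1$.

Next we construct a weight concentrated near $\tau$. Let $W(z)=z^{2j}(z+\tau)^2$, and let $M$ be the moment of order $2j$ of a standard normal variable $z$. The next two even moments are $\tau^2M$ and $\tau^2(\tau^2+2)M$. Therefore

$$\mathbf E\,W(z)(z-\tau)^2=\mathbf E\,z^{2j}(z^2-\tau^2)^2=2\tau^2M=\mathbf E\,W(z).$$

The component of $Z$ orthogonal to $u$ is independent of $u\cdot Z$. It follows that $\mathbf E[W(u\cdot Z)(a\cdot(Z-\tau u))^2]=\mathbf EW$ for every unit vector $a$. Define

$$q(x)=W(u\cdot x)\Big(2k-\sum_i\big(a_i\cdot(x-\tau u)\big)^2\Big).$$

Its degree is at most $\tau^2+3\le t$. Also $\mathbf Eq\ge k\,\mathbf EW$ and $\|q\|_1\le3k\,\mathbf EW$, so (G1) gives the first property.

If $q(x)>0$, then $|a_i\cdot(x-\tau u)|<\sqrt{2k}$ for every $i$. Hence $\sigma_i\ell_i(x)\ge1$ and $|b_i|\le|\ell_i(x)|+\tau+\sqrt{2k}$. Consequently,

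$$\|\ell_i\|\le1+|b_i|\le(2+\tau+\sqrt{2k})\,\sigma_i\ell_i(x)\le t\,\sigma_i\ell_i(x).\qquad■$$

**Definition 8 (probe)** *A* probe *consists of a unit vector $w$, a point $c$, a width $r>0$, and a Gaussian $G$ with mean $c$ on the hyperplane $H=\{x:w\cdot(x-c)=0\}$. Let $\pi$ be the orthogonal projection onto $H$. Let $A^+$ and $A^-$ be the projections of the positive and of the negative training points within distance $r$ of $H$. The probe* passes *if each of $A^+$ and $A^-$ supports a probability distribution whose moments of degree at most $t$ equal those of $G$.*

Testing a probe takes two linear feasibility problems. Each has one nonnegative variable per point and at most $(d+1)^t$ equations.

**Definition 9 (certified function)** *An affine function $\hat\ell$ is $\varepsilon$*-certified *by a sample if every consistent network with $k$ units, none of them identically zero, has a unit $\ell$ with $\|\lambda\ell-\hat\ell\|<\varepsilon$ for some $\lambda\ne0$.*

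A function certified by part of the sample is also certified by the whole sample.

**Theorem 10 (certificate)** *Suppose that a probe passes and that $G$ has variance at least $\rho^2$ in every direction parallel to $H$, where $0<\rho\le1$. Then $\hat\ell(x)=w\cdot(x-c)$ is $\varepsilon$-certified for every $\varepsilon>(2+|c|)\,tr/\rho$.*

**Proof** Take a consistent network with nonzero units $\ell_i$, whose gradients are $a_i$. Apply Lemma 7 to their restrictions to $H$, in coordinates that make $G$ standard. Since $\mathbf E_Gq>0$ and the probe passes, there are training points $x^+$ and $x^-$ with opposite labels, both within distance $r$ of $H$, such that $q(\pi x^\pm)>0$. Writing $\|\cdot\|_G$ for the $L_2(G)$ norm, we get

$$\sigma_i\ell_i(x^\pm)\ge\|\ell_i\|_G/t-r|a_i\cdot w|.$$

The two points have different patterns. So some unit $\ell$, with gradient $a$, satisfies $\|\ell\|_G\le tr|a\cdot w|$. If $a\cdot w=0$, then $\ell$ vanishes on $H$ and hence everywhere, which is excluded. We may therefore write

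$$\frac{\ell(x)}{a\cdot w}-\hat\ell(x)=a'\cdot(x-c)+b',\qquad a'\perp w.$$

As $\hat\ell$ vanishes on $H$, we have $\rho^2|a'|^2+b'^2\le(tr)^2$. The norm of the displayed function is at most $|a'|(1+|c|)+|b'|\le(2+|c|)tr/\rho$. ■

## 6. Finding Certificates over Gaussian Mixtures

We measure all quantities in powers of $N=\lfloor m^{1/L}\rfloor$, where $L=C_1k^4$. Guarantees that hold for every sample will require only

$$N\ge\max\{d,\ e^t,\ \ln m,\ N_0\}.\tag{3}$$

For probabilistic guarantees we assume also that

$$N\ge\max\{\kappa,\ 1/\gamma\}.\tag{4}$$

The constants $C_1$ and $N_0$ depend only on $J$ and are chosen last, sufficiently large. Implicit constants may depend on $J$ and on the constants $A_1,A_2,\dots$ below, but not on $C_1$ or $N_0$. Whenever some $A_i$ is taken large, the implicit constants it has to exceed do not depend on it.

### 6.1 A Single Gaussian

Here the distribution is the standard Gaussian, and $\gamma_i$ refers to it. By (4), no target unit is constant. We scale the units to have unit gradients, write $H_i=\{\ell_i^*=0\}$, and let $U$ be the span of the gradients. Put

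$$\beta=N^{-3},\qquad R=4\sqrt{\ln N}.$$

**Lemma 11 (boundary patch)** *If $\gamma_i\ge1/(2N)$, there is a point $c^*\in U\cap H_i$ such that $|c^*|\le R$, $|\ell_l^*(c^*)|\ge\beta$ for all $l\ne i$, and $f^*$ takes opposite values on the two sides of $H_i$ near $c^*$.*

**Proof** The other units divide the space into at most $2^{k-1}$ convex regions, and the best table for them predicts the majority label in each. So $H_i$ cuts some region into two oppositely labeled parts, each of probability at least $2^{-k}/N$.

By (G2) and (G3), the points that are within $\beta$ of a target hyperplane or have $|\Pi_Ux|>R$ have total probability at most $kN^{-3}+2^{k/2}N^{-4}<2^{-k}/N$. Choose a point outside this set in each part, and project both points onto $U$. Let $c^*$ be the point where the segment between the projections meets $H_i$. ■

To place a probe near $c^*$ we need a low-dimensional subspace in which to search. For a subspace $V$ and $y\in V$, let $f_y$ be the function $z\mapsto f^*(y+z)$ on $V^\perp$. Let $\operatorname{bal}(f_y)$ be the standard Gaussian probability of its less likely label. The next lemma is proved in Appendix A.

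**Lemma 12 (relevant subspace)** *Fix a constant $A_3\ge1$ and let $\eta=N^{-A_3k}$. With $N^{O(k^4)}$ examples and time, one can find a subspace $V$ of dimension at most $k$ such that, with probability $1-O(N^{-2})$,*

$$\mathbf E_{Y\sim\mathcal N(0,I_V)}\operatorname{bal}(f_Y)\le\eta.$$

**Lemma 13 (certificates for one Gaussian)** *Fix a constant $A_2\ge5$. There is an algorithm, using $N^{O(k^4)}$ examples and time, that lists affine functions with unit gradients. On every input, all listed functions are $N^{-A_2}$-certified. On standard Gaussian input, with probability $1-O(N^{-2})$, every unit with $\gamma_i\ge1/(2N)$ has a multiple at distance less than $N^{-A_2}$ from a listed function.*

**Proof** Put $\rho=N^{-5}$ and $r=N^{-A_2-7}$. Compute $V$ by Lemma 12, with $A_3$ large. Let $w$ range over an $(r/16)$-net of the unit sphere of $V$, and let $c$ range over an $(r/16)$-net of its ball of radius $R$. There are $N^{O(k)}$ such pairs.

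For each pair, test the probe of width $r$ whose Gaussian $G$ has variance $\rho^2$ on $V\cap w^\perp$ and variance $1$ on $V^\perp$. All tests use one fresh batch of examples. List $w\cdot(x-c)$ if the probe passes. Theorem 10 gives the first claim.

Now suppose that $V$ satisfies Lemma 12. Fix a unit $i$ with $\gamma_i\ge1/(2N)$, and its point $c^*$ from Lemma 11. Write $c^*=y_0+z_0$ with $y_0\in V$ and $z_0\in V^\perp$. Let $w^*$ be the unit normal of $H_i$ that points to the positive label at $c^*$. Let $Z$ be standard Gaussian on $V^\perp$.

Each $f_y$ depends only on the projection of its argument onto $\Pi_{V^\perp}U$, which has dimension at most $k$. Suppose that $z_1\in V^\perp$ has $|z_1|\le R+1$, and that $y+z_1$ is farther than $s\le1$ from all target hyperplanes. Then (G4) gives

$$\Pr\big(f_y(Z)=f_y(z_1)\big)\ge N^{-O(1)}s^k.\tag{5}$$

*The normal has a large component in $V$.* Suppose that $|\Pi_Vw^*|<1/2$, and let $v$ be the unit vector along $\Pi_{V^\perp}w^*$. For $|y-y_0|\le\beta/8$, the points $y+z_0\pm\beta v/2$ have opposite labels and are farther than $\beta/8$ from all target hyperplanes. By (5) and (G4), $\operatorname{bal}(f_y)\ge N^{-O(k)}$ on a set of probability $N^{-O(k)}$. For large $A_3$ this contradicts Lemma 12. Hence $|\Pi_Vw^*|\ge1/2$.

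Choose $w$ and $c$ in the nets within $r/16$ of $w_0=\Pi_Vw^*/|\Pi_Vw^*|$ and of $y_0$, respectively. We show that this probe passes. The two labels are treated symmetrically, so we consider only $A^+$.

*One side of the probe is almost entirely positive.* Draw a point from $G$ and move it along $w$ by an independent distance, uniform in $[r/2,r]$. Write the result as $X=Y+Z$, where $Y\in V$ is independent of $Z$. Let $\mathcal E$ be the event $|Y-c|\le\beta/4$. By Markov's inequality,

$$\Pr(\mathcal E^c)\le16(k\rho^2+r^2)/\beta^2\le N^{-2}/16.$$

On $\mathcal E$ we have $w_0\cdot(Y-y_0)>r/4$ and $|Y-y_0|\le\beta/2$. Thus $Y+z_0$ is labeled positive and is farther than $r/8$ from all target hyperplanes. By (5), the conditional probability $p$ of $f^*(X)=+1$ given $Y$ is at least some $\theta=N^{-O(k)}$. Since $\operatorname{bal}(f_Y)\ge p(1-p)$, we obtain $1-p\le\operatorname{bal}(f_Y)/\theta$.

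On $\mathcal E$ the density of $Y$ is at most $M=N^{O(k)}$ times the standard Gaussian density on $V$. Hence, for large $A_3$,

$$\Pr(\mathcal E,\ f^*(X)=-1)\le M\eta/\theta\le N^{-2}/16.$$

*The moments can be matched.* Let $q$ have degree at most $t$, with $\mathbf E_Gq>0$. By (G1), $\Pr(q(\pi X)>0)\ge N^{-2}/4$. Subtracting the two error probabilities above, we find that the set

$$\{x:\ |w\cdot(x-c)|\le r,\ f^*(x)=+1,\ q(\pi x)>0\}$$

has standard Gaussian probability at least $N^{-2}/(8M)$. As $q$ varies, these sets form a family of VC-dimension at most $(d+1)^t\le N^{2t}$. By the net theorem, a batch of $N^{O(k^3)}$ examples meets all of them with probability at least $1-N^{-3}$.

In that event, no polynomial of degree at most $t$ has positive mean under $G$ while being nonpositive on $A^+$. By the separating hyperplane theorem, the moment vector of $G$ is a convex combination of the moment vectors of the points of $A^+$. A union bound covers all units and both labels.

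*The certified unit is unit $i$.* The listed function $\hat\ell$ satisfies $\|\lambda\ell_l^*-\hat\ell\|<N^{-A_2}$ for some $l$ and $\lambda$. Comparing gradients gives $|\lambda|\ge1/2$. Since $|\hat\ell(c^*)|\le r/16$, we get $|\ell_l^*(c^*)|\le r/8+2(R+1)N^{-A_2}<\beta$. Thus $l=i$. ■

### 6.2 Mixtures

**Theorem 14 (Moitra and Valiant, 2010)** *Fix $J$. Consider a mixture of $J$ Gaussians in $\mathbb R^d$ whose weights and pairwise total variation distances are at least $\zeta$. With time and sample size polynomial in $d$, $1/\zeta$ and $1/\delta$, one can find a mixture of $J$ Gaussians with the following property, with probability at least $1-\delta$. Up to a permutation, its weights are within $\zeta$ of the true weights and its components are within total variation distance $\zeta$ of the true components.*

**Lemma 15 (certificates for mixtures)** *Fix a constant $A_1\geq 2$ and let $\varepsilon=N^{-A_1}$. There is an algorithm, using $N^{O(k^4)}$ examples and time, that lists affine functions of norm one. On every input, all listed functions are $\varepsilon$-certified. Under (4), with probability $1-O(N^{-2})$, every target unit has a multiple at distance less than $\varepsilon$ from a listed function.*

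**Proof** Let $n\ge N^2$ be a sufficient sample size for Lemma 13, with $A_2$ large. Put $n'=4Nn$ and $\zeta=1/(N^2n')$. Run the algorithm of Theorem 14 with failure probability $N^{-2}$, obtaining $\hat P=\sum_j\hat\alpha_j\hat G_j$. If it fails to return a mixture within its time bound, return the empty list.

Take $n'$ fresh examples, and assign each to a component at random according to its posterior probabilities under $\hat P$. Keep the components that receive at least $n$ examples and satisfy $|\hat\mu_j|\le2N$ and $(2N)^{-1}I\preceq\hat\Sigma_j\preceq2NI$. For each of them, apply Lemma 13 in affine coordinates that make $\hat G_j$ standard.

This change of coordinates distorts norms of affine functions by at most $N^{O(1)}$. So, for large $A_2$, the listed functions are $\varepsilon$-certified after being transformed back and normalized.

Suppose that the estimate $\hat P$ is accurate. One-dimensional projections show that all its components satisfy the stated bounds on mean and covariance. The $n'$ fresh examples are within total variation distance $(J+1)\zeta n'=O(N^{-2})$ of a sample from $\hat P$. For a sample from $\hat P$, the examples assigned to component $j$ are i.i.d. from $\hat G_j$. By Chebyshev's inequality there are at least $n$ of them with probability $1-O(N^{-2})$. Finally, every unit has $\gamma_i(\hat G_j)\ge\gamma-\zeta\ge1/(2N)$ for some $j$, so Lemma 13 applies to it. ■

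## 7. CSS Implementation: Certified CSS

The *box* of a listed function is the open cube in $\mathbb R^{d+1}$ centered at it, with half-side $\varepsilon$. Two boxes *conflict* if they contain nonzero multiples of the same affine function. This can be tested by two linear programs, one for each sign of the ratio.

The algorithm maintains open polyhedra $K_1,\dots,K_k$ of candidate units and a partial table $\hat h$. The possible patterns of a point $x$ form the set

$$\Gamma(x)=\Gamma_1(x)\times\dots\times\Gamma_k(x),\qquad\Gamma_i(x)=\{\sigma\in\{\pm1\}:\ \sigma\ell(x)>0\text{ for some }\ell\in K_i\}.$$

Computing $\Gamma(x)$ takes $2k$ linear programs. We say that unit $i$ is *determined* at $x$ if $|\Gamma_i(x)|=1$.

**Definition 16 (certified CSS)** *Given $S_m$, proceed as follows.*

1. *If (3) fails, reject everything. Otherwise, compute the list of Lemma 15, with $A_1$ a sufficiently large constant.*
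2. *Greedily select a maximal family of pairwise nonconflicting boxes. Unless it consists of exactly $k$ boxes $B_1,\dots,B_k$, reject everything.*
3. *Start with $K_i=B_i$ and an empty table $\hat h$. Apply the following rules to the examples $(x,y)\in S_m$ until nothing changes.*
   - *(R1) If $\Gamma(x)=\{\sigma\}$, set $\hat h(\sigma)=y$.*
   - *(R2) If $\Gamma(x)$ consists of two patterns $\sigma,\sigma'$, differing in coordinate $i$, and $\hat h(\sigma')=-y$, add the constraint $\sigma_i\ell(x)>0$ to $K_i$.*
4. *Accept a test point $x$ if $\hat h$ is defined and constant on $\Gamma(x)$, and predict its value there. Report "exact" if all training points are accepted.*

**Lemma 17 (perfection and exactness)** *Certified CSS is perfect for $\mathcal F_k$. Training and each prediction take polynomial time. If it reports "exact," its output coincides with CSS on all of $\mathbb R^d$.*

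**Proof** Call a network *generic* for a finite set if none of its units vanishes at a point of the set. Raising the biases slightly makes any network generic without changing its labels on that set.

Assume that Step 2 finds $k$ boxes. Consider a network that is consistent with and generic for $S_m$. Each box contains a multiple of one of its units. These $k$ units are distinct because the boxes do not conflict. We can therefore *align* the network: we permute and rescale its units so that $\ell_i\in B_i$, and adjust its table accordingly. This preserves the labels of all points at which no unit vanishes.

Every aligned, generic, consistent network satisfies the invariant

$$\ell_i\in K_i\text{ for all }i,\qquad h\text{ extends }\hat h.\tag{6}$$

Indeed, as long as (6) holds, the network's pattern at a training point $x$ belongs to $\Gamma(x)$, and its table maps that pattern to the label of $x$. Both rules record consequences of these two facts.

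Given a test point $x$, make the target generic for $S_m$ and $x$, and align it. Its pattern at $x$ lies in $\Gamma(x)$. By (6), any prediction at $x$ equals $f^*(x)$. This proves perfection.

Suppose that all training points are accepted. By perfection they receive their true labels. So every network that satisfies (6) and is generic for $S_m$ is consistent. Since the $K_i$ are open, every pattern in $\Gamma(x)$ is attained at $x$ by units $\ell_i\in K_i$ that are generic for $S_m$. If $x$ is rejected, then $\hat h$ either takes both values on $\Gamma(x)$ or is undefined somewhere on it. In either case, both labels of $x$ are attained by consistent networks, and CSS rejects $x$. Conversely, perfection implies that CSS accepts every point that we accept.

Each rule changes the state at most once per example. Step 1 takes $N^{O(k^4)}$ examples and time, which is at most $m$ for large $C_1$. Also $2^k\le N$. The time bound follows. ■

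## 8. Exactness and Guaranteed Coverage

In Lemmas 18–20 we assume (3) and (4), with $S_m$ drawn i.i.d. from $P$. Each proof is carried out on the high-probability events of the preceding ones.

The *coordinates of component $j$* are affine coordinates in which $G_j$ is standard. In these coordinates we scale the target units by positive factors so that $\ell_i^*(x)=a_i\cdot x+b_i$ with $|a_i|=1$. We use $U$ and $H_i$ as before, and let $X\sim G_j$. Passing between the original coordinates and those of any component distorts norms of affine functions, and of their gradients, by at most $N^{O(1)}$.

Apply Lemma 11 in a component with $\gamma_i(G_j)\ge\gamma$, evaluate at $c^*$, and then change coordinates. This shows that in all these coordinate systems

$$\|\ell_i^*\|\le N^{O(1)},\qquad\|\ell_l^*-\lambda\ell_i^*\|\ge N^{-O(1)}\quad(l\ne i,\ \lambda\in\mathbb R).\tag{7}$$

By (G3) and (3), we also have $\Pr(|X|>N/2)\le m^{-2}$.

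For a fixed set $Q$, the sets $\{x\in Q:\ell(x)\ell_i^*(x)<0\}$, with $\ell$ affine, have VC-dimension at most $d+1$. So, with probability at least $1-1/m$, each of them that contains no training point has $P$-probability at most

$$\varepsilon_m=O(d\ln m/m).\tag{8}$$

We use this for $O(k)$ sets $Q$, none of which depends on the sample.

Call an affine function $e$ *tangential* for unit $i$ if its gradient is orthogonal to $a_i$. In that case $e(X)$ is independent of $\ell_i^*(X)$. If $\ell$ is a positive multiple of $\ell_i^*+e$ with $e$ tangential, we call $e$ the *deviation* of $\ell$.

**Lemma 18 (small deviations)** *There is a number $\omega$, independent of the sample, with $1/m\le\omega\le N^{O(k)}/m$, such that the following holds with probability $1-O(N^{-2})$. Step 2 finds $k$ boxes. After Step 3, with the target aligned, every $\ell\in K_i$ has a deviation $e$ with $2N\|e\|\le\omega$ in the coordinates of every component.*

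**Proof** By Lemma 15, every box contains a multiple of a target unit, and every unit is represented. A box has angular diameter $O(\varepsilon\sqrt d)$. By (7), for large $A_1$ two boxes conflict if and only if they represent the same unit. Thus Step 2 finds $k$ boxes. The target is almost surely generic for $S_m$, and we align it.

In the coordinates of any component, each $\ell\in B_i$ is a positive multiple of $\ell_i^*+\Delta$ with $\|\Delta\|\le N^{O(1)}\varepsilon$. Writing $\lambda=a_i\cdot\nabla\Delta$, its deviation is

$$e=\frac{\Delta-\lambda\ell_i^*}{1+\lambda},\qquad\text{so}\qquad\|e\|\le N^{O(1)}\|\Delta\|.\tag{9}$$

For large $A_1$, all these deviations satisfy $|e(x)|\le2N\|e\|<\beta/8$ whenever $|x|\le N$.

Fix $i$, work in a component with $\gamma_i(G_j)\ge\gamma$, and take $c^*$ from Lemma 11. Let

$$Q=\{x:\ |\Pi_U(x-c^*)|\le\beta/2,\ |x|\le N\}.$$

All units other than $i$ are determined on $Q$. Unit $i$ is also determined on the two parts of $Q$ where $\pm\ell_i^*\ge\beta/8$. By (G4), both parts have $P$-probability at least $N^{-O(k)}$. So both contain training points, except with probability at most $N^{-3}$.

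Rule (R1) then defines $\hat h$ on the two patterns of $Q$, with opposite values. If unit $i$ were undetermined at a training point in $Q$, rule (R2) would apply. Hence, at termination, $\ell\ell_i^*\ge0$ at all training points in $Q$, for every $\ell\in K_i$.

Let $e\ne0$ be the deviation of such an $\ell$, and let $\pi$ be the projection onto $H_i$. The event that $|\Pi_U(\pi X-c^*)|\le\beta/4$ and $|\pi X|\le N-1$ has probability $\theta\ge N^{-O(k)}$. By (G2), with probability at least $\theta/2$ this event occurs together with $|e(\pi X)|\ge\theta\|e\|/6$.

For each such value of $\pi X$, there is an interval of values of $\ell_i^*(X)$, of length $\theta\|e\|/6$ and with an endpoint at zero, on which $X\in Q$ and $\ell(X)\ell_i^*(X)<0$. Since $|b_i|\le R$, the density of $\ell_i^*(X)$ on this interval is at least $N^{-O(1)}$. Using $\alpha_j\ge1/N$ and (8), we obtain

$$N^{-O(1)}\theta^2\|e\|\le\varepsilon_m.$$

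Thus $\|e\|\le N^{O(k)}/m$. By (9), the same bound holds in the other components, up to a factor $N^{O(1)}$. ■

In particular, unit $i$ is determined at $x$ whenever $|x|\le N$ and $|\ell_i^*(x)|>\omega$ in the coordinates of some component.

**Lemma 19 (exactness)** *With probability $1-O(N^{-2})$, certified CSS reports "exact."*

**Proof** For a large constant $A_4$, put

$$s=\frac{1}{m\omega N^{A_4}}\ge N^{-O(k)},\qquad T=4\ln(m\omega N^4)=O(k\ln N).$$

For large $C_1$ we have $\omega\le s/8$. Work in component $j$. Call $x$ *exceptional* if one of the following holds:

- $|x|>N$;
- $|\ell_i^*(x)|\le\omega$ and $|\ell_l^*(x)|\le s$ for some $i\ne l$;
- $|\ell_i^*(x)|\le\omega$ for some $i$, and $|\Pi_Ux|^2>T$.

For the second case, write $\ell_l^*=(a_l\cdot a_i)\ell_i^*+e$. Here $e$ is tangential, and $\|e\|\ge N^{-O(1)}$ by (7). The event implies $|e(X)|\le2s$. By independence and (G2), its probability is at most $N^{O(1)}\omega s$ for each pair $i,l$.

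For the third case, bound the indicator of $|\Pi_UX|^2>T$ by $e^{(|\Pi_UX|^2-T)/4}$. The resulting integral is that of a Gaussian of variance $2$ over a slab, and it is at most $2^{k/2}e^{-T/4}\omega$ for each $i$. Altogether,

$$G_j(\text{exceptional})=O\big(1/(N^2m)\big).\tag{10}$$

The *core* of a pattern $\sigma$ is the set $\{x:|x|\le N,\ \sigma_l\ell_l^*(x)>\omega\text{ for all }l\}$. On this set $\Gamma(x)=\{\sigma\}$. So $\hat h(\sigma)$ is defined if the core contains a training point. Unions of cores have VC-dimension at most $2^k$. Hence, with probability at least $1-1/m$,

$$P(\text{union of the cores without training points})=O(2^k\ln m/m).\tag{11}$$

Consider a nonexceptional point $x$ that lies in no core. Exactly one unit $i$ has $|\ell_i^*(x)|\le\omega$, and all others exceed $s$ in absolute value. Thus $\Gamma(x)\subseteq\{\sigma,\sigma'\}$, for two patterns differing in coordinate $i$. Their cores contain, respectively, the sets

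$$\{x':\ |x'|\le N,\ |\Pi_U(x'-x)\mp sa_i/2|\le s/8\}.$$

By (G4), each of these sets has $P$-probability at least $N^{-O(k^2)}$. For large $C_1$ this exceeds the bound in (11). Therefore $\hat h$ is defined on both $\sigma$ and $\sigma'$.

By (10), with probability $1-O(N^{-2})$ no training point is exceptional for the component that generated it. Let $(x,y)$ be a training example. If $\Gamma(x)$ has one element, $x$ is accepted by (R1). Otherwise it has two elements, and $\hat h$ is defined on both. Since (R2) no longer applies, both values equal $y$, and $x$ is again accepted. ■

**Lemma 20 (guaranteed coverage)** *With probability $1-O(N^{-2})$, the bound (2) holds.*

**Proof** Fix a component $j$. By (10) and (11), exceptional points and points in cores contribute $O(2^k\ln m/m)$ to $\alpha_jG_j(\text{rejected})$. It remains to consider, for each $i$, the nonexceptional points with $|\ell_i^*(x)|\le\omega$.

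Let $\pi$ be the projection onto $H_i$. Let $D\subseteq H_i$ consist of the points at which no other unit vanishes and $h^*$ differs on the two adjacent patterns. This set is relatively open, and it is nonempty by Lemma 11. For a function $v$ on $H_i$, define

$$[v]=\alpha_j\varphi(b_i)\,\mathbf E\big[|v(\pi X)|\,\mathbb I(\pi X\in D)\big].$$

By (7), $\omega(|b_i|+1)\le1/2$. So the density of $\ell_i^*(X)$ on $[-\omega,\omega]$ is within a factor $2$ of $\varphi(b_i)$.

Let $\bar e$ be the pointwise supremum of $|e|$ over the deviations of members of $K_i$. A point of the kind under consideration is rejected only if $\pi x\in D$ and $|\ell_i^*(x)|\le\bar e(\pi x)$. These points therefore contribute at most $4[\bar e]$.

We first bound $[e]$ for the deviation of a single $\ell\in K_i$. Consider the set

$$\{x\text{ nonexceptional}:\ \pi x\in D,\ \ell(x)\ell_i^*(x)<0\}.$$

At any point of this set, $\Gamma(x)$ consists of two patterns on which $h^*$ differs. Since $h^*$ extends $\hat h$, the point is rejected. By Lemma 19, the set therefore contains no training point. Integrating along $a_i$, and using (8) and (10), we get

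$$\tfrac12\big[e\cdot\mathbb I(|e|\le\omega)\big]\le\varepsilon_m+O(1/m).$$

The inequality $|e(X)|>\omega$ implies $|X|>N$. By Cauchy–Schwarz, removing the indicator costs at most $\|e\|/m\le1/m$. Hence $[e]=O(\varepsilon_m)$, uniformly over $K_i$.

To pass to the supremum, write $e(z)=e_0(\Pi_Uz)+a'\cdot z$ with $a'\in U^\perp$. Membership in $D$ depends only on $\Pi_Uz$. Reflecting the $U^\perp$ coordinates and using the triangle inequality shows that $[e_0]$ and $[a'\cdot z]$ are both at most $[e]$.

The functions $e_0$ belong to the space of affine functions on $H_i\cap U$. This space has dimension at most $k$, and $[\cdot]$ is a norm on it. By Auerbach's lemma it has a basis $v_1,v_2,\dots$ with $[v_l]=1$, in which every coefficient of any $e_0$ is at most $[e_0]$ in absolute value. Also $[a'\cdot z]=\sqrt{2/\pi}\,|a'|\,[1]$. Consequently,

$$\bar e(z)\le O(\varepsilon_m)\left(\sum_l|v_l(\Pi_Uz)|+\frac{|\Pi_{U^\perp}z|}{[1]}\right),$$

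and $[\bar e]=O((k+\sqrt d)\,\varepsilon_m)$. Summing over $i$ and $j$ gives (2). ■

**Theorem 21 (perfect learning of threshold networks)** *For every $J$ there is a constant $C$ such that the following hold for all $d$, $k$ and $m$.*

1. *Certified CSS is perfect for $\mathcal F_k$. Training and each prediction take time polynomial in $m$, $d$ and $k$. Whenever it reports "exact," its output coincides with CSS.*
2. *Let $P$ be a $\kappa$-regular mixture of $J$ Gaussians, let the target have visibility $\gamma>0$, and let $0<\delta<1$. If $S_m$ is drawn i.i.d. from $P$ and $m$ satisfies (1), then with probability at least $1-\delta$ the algorithm reports "exact" and its coverage satisfies (2).*

**Proof** The first part is Lemma 17. If $C$ is sufficiently large compared with $C_1$ and $N_0$, then (1) implies

$$N\ge\max\{d,\ \kappa,\ 1/\gamma,\ 1/\delta,\ e^t,\ N_0,\ 4L^2\}.$$

In particular, $\ln m\le L\ln(N+1)\le N$, so (3) and (4) hold. Lemmas 18–20 give the second part, with failure probability $O(N^{-2})\le1/N\le\delta$. ■

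The next statement involves no visibility assumption.

**Corollary 22 (polynomial samples imply polynomial time)** *Fix $k$, let $P$ be the standard Gaussian, and let $f^*\in\mathcal F_k$ be arbitrary. Suppose that some perfect learner, with unlimited computation, has expected coverage at least $1/2$ from $m_0\le2^{d/2}/4$ examples. Then certified CSS attains coverage $1-\epsilon$, with probability at least $1-\delta$, using time and sample size polynomial in $m_0$, $d$, $1/\epsilon$ and $1/\delta$.*

**Proof** Theorem 6 gives $\gamma\ge1/(4m_0)$. Apply Theorem 21 with $J=\kappa=1$. ■

A learner that is perfect for $\mathcal F_k$ is also perfect for each of its subclasses. This extends the result to some networks with continuous activations.

**Corollary 23 (two-layer ReLU networks)** *Fix $p\ge1$ and $q\ge0$, and consider the classifiers*

$$\operatorname{sgn}\Big(\sum_{i=1}^p\max(\ell_i(x),0)-\sum_{i=p+1}^{p+q}\max(\ell_i(x),0)-1\Big).$$

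*Certified CSS with $k=(2^p-1)2^q$ is perfect for this class. If the target's neurons have linearly independent gradients, then its visibility is positive, so the second part of Theorem 21 applies. The visibility depends only on the joint law of the $p+q$ pre-activations under each component.*

**Proof** The argument of the sign equals

$$\max_I\min_{I'}\Big(\sum_{i\in I}\ell_i-\sum_{i\in I'}\ell_i-1\Big),$$

where $I$ and $I'$ range over subsets of the first and second groups of neurons. An empty $I$ always gives a negative minimum. So the label is a function of the signs of the remaining $k$ affine functions.

If the gradients are independent, these $k$ functions define distinct hyperplanes, and the pre-activations can be prescribed freely. Given $I\neq\emptyset$ and $I'$, choose the pre-activations positive on $I\cup I'$ and negative elsewhere, with the corresponding affine function equal to zero. Near such a point, the label is the sign of that function. Thus each hyperplane contains a relatively open piece of the decision boundary, and deleting its unit causes positive error. The last assertion follows from Definition 5. ■

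## 9. Related Work

Version spaces are due to Mitchell (1977), and learners that may abstain but must not err were introduced by Rivest and Sloan (1988). El-Yaniv and Wiener (2010) proved that CSS is optimal. For linear classifiers over Gaussian mixtures they bounded its rejection rate by $O((\log m)^{d^2}/m)$ at fixed confidence. That bound covers all linear targets, including those of very small visibility. El-Yaniv and Wiener (2012) and Wiener et al. (2015) connected CSS with active learning and refined the analysis. Jiang (2026) determined minimax rates for general binary classes when errors cost more than abstentions.

For one homogeneous half-space under spherical or isotropic log-concave distributions, rejection rates of order $d^{3/2}/m$, up to logarithms, follow from bounds on the disagreement coefficient (Hanneke, 2007; Balcan and Long, 2013). Balcan et al. (2023) study such guarantees under attacks and distribution shift. Friedman (2009) bounded the disagreement coefficient for smooth parametric classes. These results do not provide an efficient way to recognize the agreement region of a network. Khani et al. (2016) used linear relaxations to obtain error-free predictors for semantic mappings.

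The closest algorithmic results concern distribution shift, in the model of Goldwasser et al. (2020) and its relatives. Klivans et al. (2024) treat balanced intersections of $k$ general half-spaces under Gaussian training data. Their running time for error $\epsilon$ is $d^32^{\mathrm{poly}(k/\epsilon)}+d^{O(\log(k/\epsilon))}(k/\epsilon)^{O(k^2)}$. Chandrasekaran et al. (2026) treat functions of a constant number of half-spaces under isotropic log-concave training data, in time polynomial in $d$ for constant error and rejection rate. These guarantees allow redundant units. They also allow errors, and they rely on the assumed training distribution. Certified CSS makes no errors under any training or test distribution, and its coverage is exactly optimal under the conditions of Theorem 21.

Several of our tools have precedents. Moment matching as a certificate comes from testable learning (Rubinfeld and Vasilyan, 2023; Gollakota et al., 2023), where it has also been used within bands around a hyperplane (Gollakota et al., 2024). In work on learning with one-sided error, Diakonikolas et al. (2026) use a polynomial with positive Gaussian mean that is nonpositive on a half-space. Lemma 7 constructs a polynomial of this kind for a suitably chosen cell of any arrangement, with degree depending only on $k$. The use of hypercontractivity to match moments exactly with random points appears in Hayakawa et al. (2023).

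Subspace recovery for intersections of half-spaces goes back at least to Vempala (2010). Lemma 12 follows the scheme of conditioning on directions already found (Chen et al., 2021; Diakonikolas et al., 2025; Damian et al., 2025), with Lemma 7 supplying the progress bound. Such methods locate the target with high probability. The additional step needed here is to exclude, with certainty, all other explanations of the sample.

## 10. Concluding Remarks

For networks with a fixed number of first-layer threshold units, the worst-case hardness of CSS does not prevent optimal perfect learning over Gaussian mixtures. For Gaussian data, the only obstruction to polynomial-time perfect learning is a nearly redundant unit, and this obstruction applies to every perfect learner.

We have not optimized the exponents in (1), and the algorithm is not practical as stated. Theorem 6 forces exponential dependence on $k$, but does not force the exponent of $d$ to grow with $k$. Must it grow? Can the Gaussian components be replaced by unknown log-concave ones? Which deep ReLU networks can be learned perfectly? For the last question our counting argument is not enough in general, because a target may use fewer boundary hyperplanes than other networks of the same architecture.

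## Appendix A.

**Proof of Lemma 12** For a function $F$ on Gaussian space, let $F^{[1,t]}$ denote its projection onto the Hermite polynomials of degrees $1,\dots,t$.

*Low-degree weight.* Let $f$ be a network with $k$ units, and take $q$ from Lemma 7. Then $f$ is constant on $\{q>0\}$. Negating $f$ if necessary, assume that its value there is $-1$. The indicator $\chi=(1+f)/2$ satisfies $\mathbf E\chi q\le0$. Hence $|\operatorname{Cov}(f,q)|\ge2\operatorname{bal}(f)\,\mathbf Eq$. By Cauchy–Schwarz and Lemma 7,

$$\|f^{[1,t]}\|_2\ge\tfrac23e^{-t}\operatorname{bal}(f)\ge\frac{\operatorname{bal}(f)}{2N}.\tag{12}$$

*The statistics.* Put

$$s=\frac{\eta^2}{64kN^2},\qquad\lambda=\eta N^{-t-2},\qquad T=4\ln\frac{2^{k/2}\cdot16N}{\eta}.$$

Let $V$ be a subspace of dimension at most $k$. Let $\varphi_s$ be the density of $\mathcal N(0,s^2I_V)$. Let $\mathrm{He}_\nu$ be the orthonormal Hermite polynomials for an orthonormal basis $e_1,e_2,\dots$ of $V^\perp$. For $y\in V$ and $|\nu|<t$, define

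$$\psi(y'+z)=\varphi_s(y'-y)\,\mathrm{He}_\nu(z)\,\varphi(z),\qquad u_{y,\nu}=-\int f^*(x)\nabla\psi(x)\,dx,$$

where $y'\in V$ and $z\in V^\perp$. Since $f^*$ is constant along $U^\perp$, we have $u_{y,\nu}\in U$. This holds exactly for every $V$, so errors in $V$ will not accumulate.

Let $F_y(z)=\mathbf Ef^*(y+sY'+z)$, with $Y'$ standard Gaussian on $V$. The Hermite recurrence gives

$$e_j\cdot u_{y,\nu}=\sqrt{\nu_j+1}\ \mathbf E\big[F_y(Z)\,\mathrm{He}_{\nu+1_j}(Z)\big],\tag{13}$$

where $\nu+1_j$ is $\nu$ with its $j$th entry increased by one.

For a standard Gaussian example $X$, the vector $-f^*(X)\nabla\psi(X)/\varphi(X)$ is an unbiased estimate of $u_{y,\nu}$. Since $s^2\le1/2$, we have $\varphi_s(y'-y)/\varphi(y')\le e^{|y|^2}s^{-k}$. So, when $|y|^2\le T$, the second moment of this estimate is at most

$$B^2:=e^Ts^{-k}\left(t+d+k/s^2\right)=N^{O(k^2)}.$$

In particular, $|u_{y,\nu}|\le B$.

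*The algorithm.* Start with $V=\{0\}$. In each round, draw $\lceil N^2/\eta\rceil$ standard Gaussian centers $y\in V$, and keep those with $|y|^2\le T$. Using fresh examples, estimate all the vectors $u_{y,\nu}$ to accuracy

$$\xi=\frac{\lambda^{k+1}}{N(2B)^k}\ge N^{-O(k^4)}.$$

If some estimate has a component of length at least $\lambda$ in $V^\perp$, and $\dim V<k$, add this estimate to $V$ and start another round. Otherwise, return $V$.

There are at most $k+1$ rounds. By Chebyshev's inequality and a union bound, $N^{O(k^4)}$ examples make all estimates accurate with probability at least $1-N^{-2}$. Assume that they are accurate.

*The dimension limit is never the reason for stopping.* Otherwise there would be estimates $\hat u_1,\dots,\hat u_{k+1}$, each at distance at least $\lambda$ from the span of its predecessors. Their exterior product would have norm at least $\lambda^{k+1}$. The corresponding exact vectors lie in $U$, so their exterior product is zero. Replacing the factors one at a time changes the product by at most $(k+1)\xi(2B)^k<\lambda^{k+1}$, a contradiction.

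*The algorithm does not stop too early.* Suppose that the current $V$ has $\mathbf E\operatorname{bal}(f_Y)>\eta$. The vector $Y+Z$ is standard Gaussian and independent of $Y'$. By (G2), adding $sY'$ changes the sign of a given unit with probability at most $s$. Jensen's inequality therefore gives

$$\mathbf E\|F_Y-f_Y\|_2\le2\sqrt{ks}=\frac{\eta}{4N}.$$

Every $f_y$ is a network with $k$ units, so (12) yields $\mathbf E\|F_Y^{[1,t]}\|_2\ge\eta/(4N)$. This norm is at most one. By (G3), with probability at least $\eta/(16N)$ a center satisfies both

$$\|F_y^{[1,t]}\|_2\ge\frac{\eta}{8N}\qquad\text{and}\qquad|y|^2\le T.$$

The round draws such a center except with probability $e^{-N/16}$. There are at most $N^{2t}$ Hermite coefficients of degrees $1,\dots,t$, so one of them has absolute value at least $\eta/(8N^{t+1})\ge2\lambda$. By (13), some $u_{y,\nu}$ has a component of length at least $2\lambda$ in $V^\perp$. Since $\xi\le\lambda$, its estimate passes the threshold, and the algorithm continues. A union bound over the rounds completes the proof. ■
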